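# Consistency versus Separation in 0–1 Programming: An Exponential Gap for Lift-and-Project Hierarchies

Claude

*Autonomous unpublished manuscript*

**Abstract.** A branch-and-cut solver ordinarily generates a cut only if it separates a solution of the linear programming (LP) relaxation. Davarnia and Hooker proposed generating cuts that improve consistency, whether or not they separate. We prove that the saving can be exponential, even when the separating cuts come from a far stronger family. We construct pure 0–1 programs, with $N$ variables and polynomial encoding length, that become LP-consistent and are solved without branching after $O(N^{4/3})$ ordinary lift-and-project cuts. Now suppose a method branches on variables and may use any cut from level $cN^{1/3}$ of the Lasserre hierarchy of its current relaxation, for a small constant $c>0$. If each cut must remove an LP point that is better than the optimum, the method needs $2^{\Omega(N^{1/3})}$ cuts or nodes. The bound covers Sherali–Adams and Lovász–Schrijver cuts up to the same level. It does not cover Chvátal–Gomory or general split cuts.

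## 1 Introduction

Cutting plane methods are organized around separation. The solver finds an optimal solution of the LP relaxation and looks for a valid inequality that it violates.

Davarnia and Hooker [7] questioned this practice. They call a 0–1 constraint set *LP-consistent* when every partial assignment allowed by the relaxation extends to a 0–1 solution, and they use lift-and-project cuts to move toward this property. In a two-variable example, a nonseparating cut reduces the search tree from five nodes to two. Later work [8] develops the idea with the reformulation-linearization technique (RLT) and reports computational gains.

This leaves open how much the separation rule can cost. A cut that is derived directly from the original constraints can be held back until it is violated, and nothing is lost. A substantial advantage can only come from nonseparating cuts that are needed to derive other cuts.

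We show that this advantage can be exponential for pure 0–1 programs, and that a stronger lift-and-project separation routine does not remove it. On our instances, polynomially many cuts from single-variable disjunctions achieve LP-consistency. A competing method may apply $cN^{1/3}$ levels of the Lasserre hierarchy to obtain *each* of its cuts, and it may choose cuts and branching variables as cleverly as it likes. If its cuts must remove LP points better than the optimum, then after $2^{\Omega(N^{1/3})}$ steps its bound is still exponentially close to 0, while the optimal value is 1.

The instances have exponentially large coefficients, and the result concerns lift-and-project hierarchies and branching on variables. As with the familiar knapsack examples for these hierarchies, one Chvátal–Gomory (C-G) cut solves the instances. Section 7 explains why no result of this form can cover C-G cuts.

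The closest earlier work is the distinction drawn by Basu et al. [2] between cutting plane *algorithms*, which must separate, and cutting plane *proofs*, which need not. They point to an example of Owen and Mehrotra [16] in which the two differ for general integer variables. We know of no published superpolynomial gap for 0–1 programs. Dey et al. [9] prove an analogous gap between branching on fractional variables and branching on arbitrary variables. Lower bounds on proof length, such as [6, 17], apply to separating and nonseparating cuts alike and so cannot distinguish them.

Our instances combine a hard knapsack condition of Jeroslow's type [13] with an easy contradiction that the solver cannot reach. Vinyals's pitfall formulas [19] use this general plan against SAT heuristics. The easy contradiction rests on Stålmarck's refutation of the ordering principle [18]. The analysis uses knapsack functionals in the style of Grigoriev [12], harmonic polynomials on a slice of the cube [11], the insensitivity of the Lasserre hierarchy to tiny violations [4], and random restrictions [3]. We prove everything we need from these sources. The new step is to show that separation forces a bound on the slope of every cut, which prevents the cuts from magnifying a tiny violation.

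We begin with definitions and the main theorem. We then construct the instances and achieve LP-consistency for them. The next three sections build points of the Lasserre relaxation, characterize the separating cuts, and prove the lower bound. We end with the role of rounding.

## 2 Consistency and Separation

Consider a 0–1 minimization problem with LP relaxation $P\subseteq[0,1]^N$. We identify a partial assignment $F$ with the face of the cube that it defines.

**Definition 1** [7]. The constraint set is *LP-consistent* if every partial assignment that meets $P$ contains a 0–1 point of $P$.

A *lift-and-project cut* for a polytope $Q$ is an inequality that, for some $l$, is valid for both $Q\cap\{\xi_l=0\}$ and $Q\cap\{\xi_l=1\}$ [1]. In a *sequence* of cuts, each is a cut for the relaxation obtained by adding the earlier ones.

*Example 1.* Suppose $y-z\le 1-\rho$ for some $\rho>0$. The disjunction on $z$ gives $y\le 1-\rho+\rho z$. The disjunction on $y$ then gives $y\le z$. Thus two cuts turn an arbitrarily small violation at $(y,z)=(1,0)$ into a large one.

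We now describe the Lasserre hierarchy [14]. Fix a level $r$. For a signed measure $\mathcal L$ on $\{0,1\}^N$, write $\mathcal L[f]$ for the integral of $f$.

**Definition 2.** A signed measure $\mathcal L$ of total mass one is a *pseudo-distribution* if $\mathcal L[q^2]\ge0$ for all polynomials $q$ of degree at most $r+1$. It *satisfies* an affine inequality $\ell\ge0$ if $\mathcal L[q^2\ell]\ge0$ whenever $\deg q\le r$. It satisfies a polytope if it satisfies every valid inequality. Its *mean* is $\mathcal L[\xi]$.

We use three standard facts.

- Every pseudo-distribution satisfies the cube, because a literal ($\xi_l$ or $1-\xi_l$) equals its square.
- By the Farkas lemma, it suffices to check a defining system of a polytope, and the mean then lies in the polytope.
- The product of pseudo-distributions on disjoint sets of variables is a pseudo-distribution that satisfies the inequalities satisfied by either factor. This is because Kronecker products preserve positive semidefiniteness.

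**Definition 3.** An inequality is a *level-$r$ cut* for $Q$, with *scope* a partial assignment $F$, if it holds

1. at the mean of every pseudo-distribution that satisfies $Q\cap F$, and
2. at every point of the cube in which some variable fixed by $F$ takes the opposite value.

The cut is *separating* if it is violated by a point of $P\cap F$ whose objective value is less than the 0–1 optimum.

Scopes allow for locally valid cuts. Condition 2 is only a normalization. It is met by adding a large multiple of the $\ell_1$ distance to $F$, which is affine on the cube and changes nothing on $F$. Level-$r$ cuts include cuts from disjunctions on $r$ variables, from level $r$ of RLT (the Sherali–Adams hierarchy), and from $r$ rounds of the Lovász–Schrijver operators [15].

**Theorem 1.** *Let $n$ be even and sufficiently large, and put $r=\lfloor n/100\rfloor$ and $L=2^{n/200}$. There is a pure 0–1 program with $\Theta(n^3)$ variables, $O(n^4)$ constraints, coefficients of $O(n^5)$ bits, and optimal value 1, such that:*

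*(a) A sequence of $O(n^4)$ lift-and-project cuts achieves LP-consistency and raises the LP value to 1.*

*(b) After any sequence of at most $L$ separating level-$r$ cuts, every tree that branches on variables and has at most $L$ leaves has a leaf with LP value at most $4/L$.*

**Corollary 1.** *Suppose a branch-and-cut run branches on variables, adds only level-$r$ cuts violated by the LP solution at the current node, and uses the incumbent only for pruning. Suppose also that a cut generated at a node whose LP value is already at least 1 is used only in that node's subtree. Then the run needs more than $L$ cuts or nodes to solve the program.*

*Proof.* Make each node a leaf as soon as its LP value reaches 1, and discard the cuts generated there or below after that moment. Normalize the remaining cuts to meet Condition 2. Each is still a level-$r$ cut when all earlier cuts are present, and each is separating. At termination every leaf is infeasible or has value at least 1, so Theorem 1(b) applies. ∎

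The second supposition holds for pure cutting plane methods, for cut-and-branch, and for any method with local cuts. It also holds with a global cut pool if the optimal value is available for pruning from the start.

## 3 Achieving LP-Consistency

Put $k=2r+2$ and $m=3n$. All estimates below assume that $n$ is sufficiently large. Table 1 lists the main symbols.

**Table 1.** List of symbols.

| Symbol | Meaning |
|---|---|
| $\gamma,\ D,\ R,\ K$ | $2^{-n},\ 2^{2n},\ 2^{4n},\ 2^{n^5}$ |
| $\eta,\ \zeta$ | error tolerances $L^{-2}$ and $2^{-10n}$ |
| $\xi,\ N$ | vector of all variables except $x_0$, and its length |
| $t$ | $x_1+\dots+x_n-n/2$ |
| $w_a$ | sum of the differences $y-z$ of type $a$ |
| $v_e,\ \delta$ | $Kw_e$ for $e=1,\dots,m$, and $Kw_{m+1}$ |

The *ordering clauses* have variables $s_{ij}$ for $1\le i<j\le k$, read as "$i$ precedes $j$". Write $s_{ji}=1-s_{ij}$ and $C^h_j=\bigvee_{i\le h,\,i\ne j}s_{ij}$. The clauses are
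$$s_{ij}\vee s_{jl}\vee s_{li}\quad(i,j,l\text{ distinct}),\qquad C^k_j\quad(j=1,\dots,k).$$
They say that $s$ is a linear order with no first element. We identify a clause with the sum of its literals.

The program has variables $x_1,\dots,x_n$ and $m$ *blocks* of further variables, three attached to each $x_i$. *Group* $i$ consists of $x_i$ and its three blocks. Block $e$ contains a copy $s^e$ of the ordering variables. For each type $a=0,\dots,m+1$, it also contains $k$ pairs $(y^e_{al},z^e_{al})$. Let
$$w_a=\sum_{e=1}^m\sum_{l=1}^k\,(y^e_{al}-z^e_{al}).$$
The symbols $v_e$ and $\delta$ in Table 1 abbreviate multiples of these sums. They are not additional variables.

Let $P\subseteq[0,1]^N$ be defined by
$$Kw_0=1,\tag{1}$$
$$v_e\le 1+C(s^e)\quad\text{for all }e\text{ and all ordering clauses }C,\tag{2}$$
$$(2m+1)(y^e_{0l}-z^e_{0l})\le m+1-\tfrac1K+v_1+\dots+v_m\quad\text{for all }e,l,\tag{3}$$
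$$\delta\ge t,\qquad \delta\ge 1-t/\gamma,\qquad \delta\ge D|v_e|,\qquad \delta\ge D|u-x_i|.\tag{4}$$
In (4), $e$ ranges over all blocks, $i$ over all groups, and $u$ over the variables of group $i$.

To make the program feasible we add one variable $x_0$. Write $P$, including its bounds, as $A\xi\ge b$. The program of Theorem 1 is
$$\min\ \{\,x_0+2\delta \;:\; A\xi\ge(1-x_0)b,\ \ (x_0,\xi)\in\{0,1\}^{N+1}\}.\tag{5}$$
Its relaxation is a pyramid with base $P$, at $x_0=0$, and apex $(1,0)$. The apex has value 1.

**Proposition 1.** *A sequence of $O(n^4)$ lift-and-project cuts reduces the relaxation of (5) to its apex.*

*Proof.* We first make $P$ empty. The ordering clauses have a resolution refutation with at most $k^3$ steps [18]. Indeed, let $j<h$. Resolving $C^h_h$ with $s_{hi}\vee s_{ij}\vee s_{jh}$ for each $i<h$, $i\ne j$, gives $s_{jh}\vee C^{h-1}_j$. Resolving this with $C^h_j$ gives $C^{h-1}_j$. The clause $C^1_1$ is empty.

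Given $v_e\le1+C+s$ and $v_e\le1+C'+(1-s)$, the disjunction on $s$ yields $v_e\le 1+(C\vee C')$. By following the refutation, we therefore derive $v_e\le1$ for every $e$.

Now (3) implies $y^e_{0l}-z^e_{0l}\le1-\rho$ for some $\rho>0$. By Example 1, two cuts per pair give $y^e_{0l}\le z^e_{0l}$. Hence $w_0\le0$, contradicting (1).

Finally, a lift-and-project cut $\pi\xi\ge\pi_0$ for the base gives the cut $\pi\xi\ge(1-x_0)\pi_0$ for the pyramid. This is because the face $\xi_l=0$ is a pyramid over the corresponding face of the base, while the face $\xi_l=1$ lies in the base. ∎

A relaxation that consists of one 0–1 point is LP-consistent, so Theorem 1(a) follows. The cuts leading to $v_e\le1$ remove no point with $\delta<1/2$, because (4) forces $v_e$ to be nearly zero there. Their effect is to make the inconsistent partial assignments $(y^e_{0l},z^e_{0l})=(1,0)$ infeasible for the relaxation.

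## 4 Integer Sums and Pseudo-Distributions

We first show that a pseudo-distribution can treat the integer sums $w_a$ as continuous variables near zero.

Let $b$ consist of $M$ disjoint sets of $k$ pairs $(y_l,z_l)$, and let $w_a(b)$ be the sum of $y_l-z_l$ over the $a$th set. Call a 0–1 point $b$ *balanced* if $w(b)=0$. Let $s$ be any further 0–1 variables.

**Proposition 2.** *Let $\mu$ be a finitely supported probability distribution on triples $(s,b,\lambda)$, where $b$ is balanced, $\lambda\in[-\bar\lambda,\bar\lambda]^M$ and $\bar\lambda\le1$. There is a signed measure $\mathcal L$ of mass one on the 0–1 points $(s,b)$ with the following property. For every $q(s,b)$ of degree at most $r+1$ there is a polynomial $p(s,b,\lambda)$ of no larger degree, with $p=1$ if $q=1$, such that*
$$\Big|\mathcal L\big[q^2\,\ell(s,b,w(b))\big]-\mathbb E_\mu[p^2\ell]\Big|\le 32^{kM}\,\bar\lambda\,\|\ell\|\,\|p\|^2\tag{6}$$
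*for all affine $\ell(s,b,\lambda)$ with $2\deg q+\deg\ell\le k$. Both norms are maximum absolute values over the pairs $(s,\lambda)$ occurring in $\mu$. The point $b$ is arbitrary for $\|\ell\|$ and balanced for $\|p\|$.*

*Proof.* Consider first one set. Use the $2k$ signs $2y_l-1$ and $1-2z_l$, whose sum is $2w$, with the uniform inner product. Let $U$ send a multilinear monomial to the sum of the monomials obtained by including one more sign. Multiplication by $2w$ is $U+U^*$, and $U^*U-UU^*=(2k-2d)I$ in degree $d$. Call $h$ *harmonic* if $U^*h=0$. We need three facts.

(i) *A polynomial of degree $d$ has the form $\sum_j w^jh_j$, with $h_j$ harmonic of degree at most $d-j$.* Its top homogeneous part is $h+Uq'$ with $h$ harmonic. Subtracting $h+2wq'$ lowers the degree, and induction applies.

(ii) *If $h$ is harmonic of degree at most $k$, then $\max h^2\le4^k\max_{w=0}h^2$.* Let $h,h'$ be homogeneous and harmonic, with $\deg h=d$. For $i\ge1$,
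$$U^*U^ih=i(2k-2d-i+1)\,U^{i-1}h,\qquad \langle h',U^ih\rangle=0.$$
So $\langle h',(2w)^jh\rangle$ is $\langle h',h\rangle$ times a number that depends only on $j$ and $k-d$. Taking $h=h'=1$ on $2(k-d)$ signs shows that this number is the $j$th moment of a sum of $2(k-d)$ random signs. The indicator of $w=0$ is a polynomial in $w$, and therefore
$$\langle h',\mathbf 1_{w=0}\,h\rangle=\langle h',h\rangle\,\tbinom{2(k-d)}{k-d}4^{-(k-d)} .$$
The last factor is at least $\Pr[w=0]$. Summing over homogeneous parts gives $\mathbb E[h^2\mid w=0]\ge\mathbb E[h^2]\ge4^{-k}\max h^2$.

(iii) *For balanced $b$ and $|\lambda|\le1$, some signed measure of mass one annihilates $(w-\lambda)f$ whenever $\deg f<k$, and lies within $\ell_1$ distance $4^k|\lambda|$ of the point mass at $b$.* Exactly $k$ signs of $b$ are negative. Let $\pi_j$ be the distribution obtained by flipping $j$ of them uniformly at random. Then $w=j$ under $\pi_j$, and $\pi_j[f]$ is a polynomial in $j$ of degree at most $\deg f$. Take $\sum_{j=0}^k\Lambda_j(\lambda)\pi_j$, where the $\Lambda_j$ are the Lagrange polynomials for the nodes $0,\dots,k$. The annihilation follows because interpolation is exact in degree $k$. For $j\ge1$ we have $|\Lambda_j(\lambda)|\le|\lambda|(k+1)\binom kj$. The distance is thus at most $2(k+1)2^k|\lambda|\le4^k|\lambda|$.

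Now take all $M$ sets. By (i), $q=p(s,b,w(b))$, where $p$ is harmonic in each set and $\deg p\le\deg q$. For each triple in $\mu$, fix $s$ and form the product of the measures in (iii). Let $\mathcal L$ be the $\mu$-average of these products.

Under the product for $(s,b,\lambda)$, we may replace the argument $w(b)$ of $p^2\ell$ by $\lambda$. This is because the difference has the form $\sum_a(w_a-\lambda_a)f_a$ with $\deg f_a<k$. The product lies within $\ell_1$ distance $8^{kM}\bar\lambda$ of the point mass. Applying (ii) to each set in turn gives $p^2\le4^{kM}\|p\|^2$ for arbitrary $b$. This proves (6). ∎

From now on we often evaluate inequalities at triples $(\xi,v,\delta)$ in which $v$ and $\delta$ are treated as independent of $\xi$.

**Definition 4.** An inequality $\delta\ge g(\xi,v)$ is *tame* if $g\le R$ on $[0,1]^N\times[-2,2]^m$ and the coefficients of $v$ are at most $R$ in absolute value.

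The linear inequalities in (4) are tame. A tame inequality may still have arbitrarily large negative coefficients on literals. The next result says that a tiny violation can be repaired inside any one block.

**Proposition 3.** *Let $Q$ be defined by (1)–(3) and finitely many tame inequalities. Fix a block $e$ and a* target *that sets all its variables to 0 or all to 1, and sets $v=v^*\in[-1,1]^m$ and $\delta=\delta^*\in[0,R]$. Let $\mathcal K$ be a pseudo-distribution on the remaining variables, supported on points that contribute zero to every $w_a$. Suppose that, with the target substituted, $\mathcal K$ satisfies every defining inequality of $Q$ other than (1) after it is relaxed by $1/K$.*

*Then there is a pseudo-distribution $\mathcal L$ on block $e$ such that $\mathcal K\otimes\mathcal L$ satisfies $Q$. The means of the block's variables, of each $v_{e'}$ and of $\delta$ are within $\zeta$ of the target.*

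*Proof.* Put $\rho=2^{-n^2}$. Define a distribution $\Pi$ as follows. Let $s^e$ be a uniform linear order, and let the block's pairs be uniform subject to being balanced. Independently choose $\delta$ and each coordinate of $v$ uniformly from $r+2$ equally spaced points that span the intervals
$$\delta\in[R+1,R+2],\qquad v_e\in[1+3m\rho,\,1+4m\rho],\qquad v_{e'}\in[1-2\rho,\,1-\rho]\ \ (e'\ne e).$$
At these grid values, every inequality other than (1) and block $e$'s own inequalities (2) has slack at least $\rho$ for *every* $\xi$ in the cube. For (3), this is because $\sum_{e'} v_{e'}\ge m+m\rho$.

Let $\mu$ give weight $\theta=2^{-15n}$ to $\Pi$ and weight $1-\theta$ to the target. Apply Proposition 2 with $\lambda=(1,v,\delta)/K$ to obtain $\mathcal L$. The factor $32^{kM}\bar\lambda$ in (6) is $2^{O(n^2)}/K$. Taking $q=1$ gives the claim about means. Equation (1) is satisfied exactly, because $\|K\lambda_0-1\|=0$.

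Let $\ell$ be an affine function of the block's variables, $v$ and $\delta$. Suppose that either $\ell\ge\rho$ on the support of $\Pi$, or $\ell$ is the slack in one of block $e$'s inequalities (2). We claim that, for the polynomials $p$ in (6),
$$\mathbb E_\Pi[p^2\ell]\ge2^{-O(n^4)}\|p\|^2.\tag{7}$$
Fix everything but $s=s^e$. If $\ell\ge\rho$, then $\mathbb E_s[p^2\ell]\ge(\rho/k!)\max_sp^2$, with the maximum taken over linear orders. The only other case is $\ell=1+C^k_j-v_e$, and then $\deg p\le r$. This $\ell$ is at least $1/2$ unless $j$ comes first, and it is always at least $-4m\rho$.

Take an order in which $j$ comes first. For a set $J$ of other elements, let $s_J$ be obtained by moving $J$ to the front without changing its internal order. Each coordinate of $s_J$ has degree at most 2 in the indicator vector of $J$. Since $2r<k-1$, we have $\sum_J(-1)^{|J|}p(s_J)=0$. Hence $p^2\ge4^{-k}\max_sp^2$ at some order in which $j$ does not come first. It follows that
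$$\mathbb E_s[p^2\ell]\ge\Big(\frac{4^{-k}}{2\,k!}-4m\rho\Big)\max_sp^2\ge\rho\max_sp^2 .$$
The remaining coordinates of $\Pi$ take $2^{O(n^2)}$ equally likely values. Lagrange interpolation from the grid to $(v^*,\delta^*)$ costs a factor $2^{O(n^3)}$ in each of $m+1$ coordinates. This proves (7).

If also $\ell\ge-1/K$ at the target and $\|\ell\|\le2^{O(n)}$, then (6) and (7) give
$$\mathcal L[q^2\ell]\ge\Big(\theta\,2^{-O(n^4)}-\frac{2^{O(n^2)}}K\Big)\|p\|^2\ge0.\tag{8}$$
With $\ell=1$, this shows that $\mathcal L$ is a pseudo-distribution. It also shows that $\mathcal L$ satisfies block $e$'s inequalities (2).

Write any other inequality as $\ell_{\rm out}+\ell_{\rm in}\ge0$. Here $\ell_{\rm out}$ depends on the variables outside the block, and $\ell_{\rm in}$ on the block, $v$ and $\delta$. Let
$$c=\max\big\{\min_{\text{cube}}\ell_{\rm out},\ -\tfrac1K-\ell_{\rm in}(\text{target})\big\}.$$
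Then $\mathcal K$ satisfies $\ell_{\rm out}\ge c$. It remains to show that $\mathcal L$ satisfies $\ell\ge0$ for $\ell=c+\ell_{\rm in}$. This function is at least $-1/K$ at the target. It is at least $\rho$ at the grid values for every assignment to the block.

The terms of $\ell$ in $v$ and $\delta$ total at most $H=2^{5n}$ in absolute value. Write the rest as a constant, necessarily at least $-H$, plus a nonnegative combination of literals on distinct variables. Cap the constant and these coefficients at $3H$. Wherever this changes the value at a 0–1 point, the new value is at least $H$. So (8) applies to the capped function. The amount removed is nonnegative on the cube, and hence $\mathcal L$ satisfies $\ell\ge0$. ∎

## 5 Characterizing Separating Cuts

We first reduce Theorem 1(b) to the base $P$. The apex is feasible, so it satisfies every cut. A point of value less than 1 that violates a cut is a convex combination of the apex and a point of the base. That base point lies in the scope, violates the cut, and has $\delta<1/2$. We may therefore set $x_0=0$ in all cuts and delete the branches $x_0=1$ from the tree.

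In this section and the next, fix a sequence of $h\le L$ level-$r$ cuts for $P$. Each is violated by a point of $P$ that lies in its scope and has $\delta<1/2$. Let $P_j$ be the relaxation after $j$ cuts.

Call a 0–1 point $\xi$ *plain* if it is constant on each group.

**Definition 5.** A pair $(\xi,v)$ is a *test point* in either of two cases:

- $\xi$ is plain and $v\in[-1,1]^m$;
- $\xi$ is a 0–1 point that differs from a plain point in at most two variables, all $w_a(\xi)$ are zero, and $v=(1,\dots,1)$.

A test point satisfies (2) and violates (3) by at most $1/K$. Let $f(\xi,v)$ be the largest right-hand side in (4). Then $0\le f\le D$ at test points.

**Proposition 4.** *On the hyperplane (1), the $j$th cut is equivalent to an inequality $\delta\ge g_j(\xi,v)$ with the following properties.*

*(a) It is tame.*

*(b) There is a group $i_j$ in which the scope fixes no variable. Changing the variables of this group, the coordinates of $v$, and $\delta$ by at most $\zeta$ each changes $\delta-g_j$ by at most $2^{-5n}$.*

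*(c) At every test point, $g_j\le f+j\eta$.*

*Proof.* We argue by induction on $j$. Let $\xi^*$ be the point that violates the cut. By (4), $\gamma/2<t<1/2$ at $\xi^*$, so some $x_i$ is at distance at least $\gamma/(2n)$ from $\{0,1\}$. Take $i_j=i$. Also by (4), the variables in any group differ by at most $1/D$, and $|v_e|\le1/D$. Thus every variable of group $i_j$ is at distance at least $\gamma/(4n)$ from $\{0,1\}$, and the scope fixes none of them.

For each type $a$, designate one $y$-variable of that type in group $i_j$. By collecting multiples of the $Kw_a$ and using (1), write the cut as
$$\alpha\delta\ge g(\xi,v),$$
where every designated variable has coefficient zero in $g$.

Let $(\xi,v)$ be a test point, and let $f(\xi,v)+(j-1)\eta\le\delta^*\le D+1$. One of the three blocks of group $i_j$ is constant in $\xi$. By the inductive hypothesis, Proposition 3 applies to $P_{j-1}$ and this block, with $\mathcal K$ the point mass given by $\xi$. The resulting pseudo-distribution is either supported in the scope or gives some fixed variable the opposite value. In both cases its mean satisfies the cut. Thus:

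($*$) *The cut holds at a triple obtained from $(\xi,v,\delta^*)$ by changing only group $i_j$, $v$ and $\delta$, by at most $\zeta$ in each coordinate.*

Put $\bar g=g-\alpha\delta(\xi^*)$, which is positive at $\xi^*$. We use the following quantities.

- $A$ is the maximum of $\bar g$ over plain points with $v=0$, attained at $\xi^\circ$.
- $\xi'$ is $\xi^\circ$ with group $i_j$ complemented, and $\Omega=A-\bar g(\xi',0)\ge0$.
- $\beta$ is the coefficient vector of $v$.
- $G$ is the largest of $\|\beta\|_1$, the absolute values of the coefficients in group $i_j$, and the increases in $\bar g$ from flipping one variable of $\xi^\circ$.
- $E=NG/D$ and $B=(D+2)\max\{\alpha,0\}$.

Taking $\delta^*=D+1$ in ($*$) shows that
$$\bar g\le B+E\quad\text{at every test point.}\tag{9}$$

Next move from $\xi^\circ$ to $\xi^*$. In each group, first move all variables by the smallest of their required displacements. This cannot increase $\bar g$, and in group $i_j$ it decreases $\bar g$ by at least $\gamma\Omega/(4n)$. Each variable, and each coordinate of $v$, has at most $1/D$ left to move. Hence
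$$0<A-\frac{\gamma\Omega}{4n}+2E.\tag{10}$$
Since $A\le B+E$ by (9), we obtain $\Omega\le4n(B+3E)/\gamma$. We also have $-A\le2E$. By (9), the value of $\bar g$ at a test point therefore exceeds its value at either $(\xi^\circ,0)$ or $(\xi',0)$ by at most
$$B+E-A+\Omega\le X,\qquad\text{where } X=5n(B+3E)/\gamma.$$

Choosing $v$ to match the signs of $\beta$ gives $\|\beta\|_1\le X$. Now choose $v=(1,\dots,1)$. It follows that flipping one or two variables of $\xi^\circ$ or $\xi'$, while keeping every $w_a$ zero, increases $\bar g$ by at most $2X$. There are three kinds of variables.

1. A variable that occurs in no $w_a$ can be flipped alone. If it lies in group $i_j$, it can be flipped in both $\xi^\circ$ and $\xi'$, so its coefficient is at most $2X$ in absolute value.
2. A variable of type $a$ outside group $i_j$ can be flipped together with the designated variable of type $a$. The two changes in $w_a$ cancel in one of $\xi^\circ,\xi'$. Since the designated variable has coefficient zero, the first flip increases $\bar g$ by at most $2X$.
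3. Within group $i_j$, any $y$-variable and $z$-variable of the same type can be flipped together in both $\xi^\circ$ and $\xi'$. Their coefficients thus sum to at most $2X$ in absolute value. One $y$-coefficient of that type is zero, so all its coefficients in the group are at most $4X$ in absolute value.

Thus $G\le4X=20n(B+3NG/D)/\gamma$. Since $\gamma D=2^n$, this gives
$$G\le40nB/\gamma.$$
If $\alpha\le0$, then $B=G=E=0$, and (9) contradicts (10). We may therefore scale the cut so that $\alpha=1$, and take $g_j=g$. Now $G\le80n\,2^{3n}$.

On $[0,1]^N\times[-2,2]^m$ we have $g_j\le\frac12+A+(N+2)G\le R$, which proves (a). The change in (b) is at most $\zeta(1+(N+1)G)\le2^{-5n}$. Finally, (c) follows from (b) and ($*$) with $\delta^*=f+(j-1)\eta$. ∎

Separation entered through (10). Its consequence in (c) is that the error at test points grows additively from cut to cut. The magnification seen in Example 1 is therefore unavailable.

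## 6 Separating Cuts and Backtracking

We now show that the cuts make almost no progress against the knapsack condition $t=\gamma$.

Let $\tilde g_j(x)$ be the affine function obtained from $g_j$ by setting $v=0$ and replacing each variable of group $i$ by $x_i$. Let $x^\circ$ maximize $\tilde g_j$ over the 0–1 points with $t=0$. Let $\kappa$ be the largest coefficient of a variable that is zero in $x^\circ$. Then
$$\tilde g_j(x)=\tilde g_j(x^\circ)+\kappa t-\sum_{i=1}^n c_i\ell_i(x),$$
where $c_i\ge0$ and $\ell_i$ is the literal on $x_i$ that vanishes at $x^\circ$. On the hyperplane $t=\gamma$, this becomes
$$\tilde g_j(x)=\nu-\sum_ic_i\ell_i(x),\qquad\text{where }\nu=\tilde g_j(x^\circ)+\kappa\gamma.\tag{11}$$
The number $\nu$ is a convex combination of values of $\tilde g_j$ at 0–1 points with $t=0$ and $t=1$. At both points $f=1$, so $\nu\le2$ by Proposition 4(c).

Call $\ell_i$ a *heavy* literal of the cut if $c_i>2$, and define
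$$\hat g_j(x)=\max\{\nu,0\}-\sum_i\min\{c_i,2\}\,\ell_i(x).$$
On the cube, $|\hat g_j|\le2n$, and $\hat g_j$ is at least the right-hand side of (11). If $\hat g_j(x)>0$ at a 0–1 point, then no heavy literal is true at $x$, and $\hat g_j(x)=\nu-\sum_ic_i\ell_i(x)$.

Fix a branching tree with at most $L$ leaves. Divide $x_1,\dots,x_n$ into pairs. Independently leave each pair free with probability $1/2$, and otherwise fix it to $(0,1)$ or $(1,0)$ at random. We require that:

- at least $n/8$ pairs remain free;
- every cut with at least $n/32$ heavy literals has one of them made true;
- every scope or leaf that fixes variables in at least $n/32$ groups is contradicted when the fixed $x_i$ are copied to their groups.

The first requirement holds with probability tending to 1. Each of the at most $3L$ remaining conditions involves at least $n/64$ pairs, and each such pair meets it with probability at least $1/4$. Since $3L(3/4)^{n/64}\to0$, some restriction meets all the requirements. Fix it, and let $Y$ be the nonempty set of 0–1 points $x$ that agree with it and have $t=0$.

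**Proposition 5.** *Let $1\le j\le h+1$, and suppose $\hat g_1,\dots,\hat g_{j-1}\le(j-1)\eta$ on $Y$. Let $x\in Y$, let $I$ be a set of at most $n/16+1$ groups, and let $i^*\in I$. There are a pseudo-distribution satisfying $P_{j-1}$ and a point $\bar x$ such that:*

*(a) $t(\bar x)=\gamma$, $\|\bar x-x\|_\infty\le2^{1-n/10}$, and $\bar x=x$ on $I$.*

*(b) In the mean, each group $i\ne i^*$ is constant at $\bar x_i$. Group $i^*$, $v$ and $\delta$ are within $\zeta$ of $x_{i^*}$, $0$ and $(j-\frac12)\eta$, respectively.*

*(c) If $i\ne i^*$ is in $I$ or is fixed by the restriction, then group $i$ equals $x_i$ throughout the support.*

*Proof.* The point $x$ has at least $n/8$ free zeros and $n/8$ free ones. Choose $k$ of each outside $I$, and hold the other $x_i$ fixed. Pair the chosen zeros with the complements of the chosen ones. The sum $w$ of Proposition 2 is then $t$, and every balanced point lies in $Y$.

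Apply Proposition 2 with $M=1$ and $\lambda=\gamma$. Let $\mu$ give weight $2^{-n/10}$ to the uniform distribution on balanced points, and the remaining weight to $x$. Call the result $\mathcal K$ and its mean $\bar x$. Part (a) follows from (6). If $\ell\ge\eta/2$ at balanced points and $\|\ell\|\le3n$, then (6) also gives
$$\mathcal K[q^2\ell]\ge\big(2^{-n/10}\,4^{-k}\,\eta/2-3n\,32^k\gamma\big)\|p\|^2\ge0,$$
because $k\le n/50+2$. So $\mathcal K$ is a pseudo-distribution that satisfies $\hat g_{j'}\le(j-\frac12)\eta$ for all $j'<j$. It satisfies $t=\gamma$ exactly. By (11), it therefore satisfies $\tilde g_{j'}\le(j-\frac12)\eta$.

Copy each $x_i$ to its group, and take $v^*=0$ and $\delta^*=(j-\frac12)\eta\ge\gamma$. Then (2)–(4) and the first $j-1$ cuts are satisfied. Applying Proposition 3 to a block of group $i^*$ gives (b) and (c). ∎

**Proposition 6.** *For $j=1,\dots,h$, we have $\hat g_j\le j\eta$ on $Y$.*

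*Proof.* We use induction on $j$. Let $x\in Y$ have $\hat g_j(x)>0$. No heavy literal is true at $x$, so the cut has fewer than $n/32$ of them. Let $I$ contain their groups and $i^*=i_j$. If the scope fixes variables in fewer than $n/32$ groups, include those groups as well.

Take the pseudo-distribution of Proposition 5. By part (c) and the choice of restriction, it is either supported in the scope or gives some fixed variable the opposite value. Its mean therefore satisfies the $j$th cut. By Proposition 4(b),
$$\tilde g_j(\bar x)\le(j-\tfrac12)\eta+2^{-5n}.$$
The points $x$ and $\bar x$ differ only where $c_i\le2$. Hence (11) gives
$$\hat g_j(x)\le\tilde g_j(\bar x)+4n\,2^{-n/10}\le j\eta.\qquad∎$$

*Proof of Theorem 1(b).* Take $x\in Y$, and let $F$ be the leaf that contains the corresponding plain point. By the choice of restriction, $F$ fixes variables in fewer than $n/32$ groups. Let $I$ consist of these groups and one other group $i^*$. By Proposition 6, we may apply Proposition 5 with $j=h+1$. The resulting mean lies in $P_h\cap F$ and has
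$$\delta\le(h+\tfrac12)\eta+\zeta\le2/L.$$
With $x_0=0$, its objective value is at most $4/L$. ∎

This point also shows that the inconsistent partial assignment $x_0=0$ is still allowed by the relaxation. Thus $L$ separating level-$r$ cuts cannot achieve LP-consistency.

## 7 Separation and Rounding

The C-G cut $w_0\le0$ solves (5). Some weakness of this kind is unavoidable when separation is understood as in Definition 3. This follows routinely from the lifting of cuts from faces [5] and the scaling of the objective [10].

**Proposition 7.** *Suppose $h$ lift-and-project cuts raise the LP value of a feasible 0–1 program with integer objective $c$ to its optimal value $z^*$. Then $O\big(N(h+1)\log(2+\|c\|_1)\big)$ separating lift-and-project and C-G cuts do the same.*

*Proof.* Let $a$ and $l$ be integral. Suppose $a\xi\ge l$ holds on the current relaxation, and every point of it with $a\xi<l+1$ has $c\xi<z^*$. The $h$ cuts make the face $a\xi=l$ empty. Adding a large multiple of $a\xi-l$ turns each, in order, into a lift-and-project cut for the current relaxation. We omit those that remove no point of the face. Then $a\xi\ge l+1$ is a C-G cut, which we add if it is violated. This step uses at most $h+1$ cuts, all separating.

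If $c\xi\ge z^*-\Gamma$ is valid, put $\sigma=4N/\Gamma$ and $a=\lfloor\sigma c\rfloor$. Then $\sigma c\xi-N\le a\xi\le\sigma c\xi$ on the cube. So $4N$ steps raise $l$ from $\lfloor\sigma z^*\rfloor-5N$ to $\lfloor\sigma z^*\rfloor-N$, after which $c\xi\ge z^*-\Gamma/2$. We start from $\Gamma=\|c\|_1$. Once $\Gamma\le1$, one step with $a=c$ finishes. ∎

## 8 Conclusion

We showed that the separation rule can cost an exponential factor in pure 0–1 programming. On our instances, polynomially many elementary lift-and-project cuts achieve LP-consistency. Separating cuts from $cN^{1/3}$ levels of the Lasserre hierarchy, together with branching on variables, need exponentially many steps. The cuts that begin the short derivation remove no point better than the optimum. They exclude inconsistent partial assignments and thereby make later cuts possible, which supports the view advanced in [7].

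Three questions remain. The first is whether a similar gap occurs with polynomially bounded coefficients. The second is whether it survives when the separating method may also use split disjunctions with small coefficients, since Proposition 7 may use large ones. The third is how a solver can recognize useful nonseparating cuts, for we have exhibited them on one family but given no general rule for finding them.
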